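# A Short Proof That Communication Is Almost Cost-Free in Federated Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit FedElim, the algorithm of Reddy, Karthik, and Tan (2023) for finding the local and global best arms of a federated bandit with costly uplinks. Their main theorem bounds its arm selections by $2T$, its communication cost by a logarithmic term, and its total cost by $3T$, where $T$ is an explicit function of the instance. We give a short proof of these bounds, with the same algorithm and constants, built on the inequality $\ln u\le u/e$. It needs neither the Lambert $W$ function nor an auxiliary algorithm. The original statement requires two corrections, both of which we show to be necessary. The last two bounds hold with probability at least $1-\delta$, but not everywhere on the event named there, and they must leave room for the cost of the first time step. Our argument also improves the high-probability bound on arm selections from $2T$ to $T$.

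## 1 Introduction

We consider the federated best arm identification problem of Reddy, Karthik, and Tan (2023), henceforth RKT. There are $M$ clients, each sampling its own version of the same $K$ arms, and a server that charges $C\ge0$ units for every number it receives. Each client must find its own best arm, and the server must find the arm that is best on average. The error probability may not exceed $\delta$. FedElim runs successive elimination at every client and at the server, and contacts the server only at times $1,2,4,\ldots$. Our aim is a direct derivation of its cost guarantee, Theorem 4 of RKT.

### 1.1 Motivation

The proof in RKT first analyses a second algorithm, FedElim0, which contacts the server at all times. It expresses bounds on the elimination times of FedElim0 through the branch $W_{-1}$ of the Lambert function, estimates that branch by a theorem of Alzahrani and Salem (2018), and then transfers the result to FedElim.

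However, there is no need to solve for the time at which a confidence interval becomes narrow. It suffices to ask what the survival of an arm at time $n$ implies about $n$. This question has a two-line answer, which does not depend on when the earlier tests took place.

### 1.2 Related Works

Successive elimination, and the observation that a surviving arm has a gap of at most a few confidence radii, go back to Even-Dar, Mannor, and Mansour (2006). Shi and Shen (2021) study federated bandits under regret minimisation, and Mitra, Hassani, and Pappas (2021) study best arm identification with periodic communication.

The closest work is RKT, from which we take the model, the algorithm, the confidence event and the bounds to be proved. Our union bound and correctness argument are the usual ones and also appear there. Chen et al. (2024) study exponentially spaced communication when clients see subsets of the arms. Their guarantees concern a different algorithm in the limit $\delta\to0$, whereas ours concern FedElim at fixed $\delta$. We know of no other proof of the theorem of RKT.

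Our tools are standard. Replacing a logarithm by a tangent line is a familiar way to invert sample-size inequalities; see Antos, Grover, and Szepesvári (2010). Testing a suboptimal arm at one deterministic sample size appears in the analysis of UCB in Lattimore and Szepesvári (2020, Chapter 7). Treating a difference of two empirical means as one Gaussian appears in Kaufmann, Cappé, and Garivier (2016).

### 1.3 Contributions

- One tangent-line inequality (Lemma 1) replaces the Lambert function, the imported estimate and the comparison with FedElim0. It yields the bound on arm selections exactly as RKT state it, for every instance (Theorem 1).
- A second use of the same inequality yields their bounds on communication cost and total cost with probability at least $1-\delta$. It also shows that $T$ arm selections suffice (Theorem 2).
- Theorem 4 of RKT is false if read literally. One family of examples shows that the change of event and the two side conditions in Theorem 2 cannot be omitted (Theorem 3).

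## 2 Notations and Problem Setup

Throughout, $K,M\ge2$, $\delta\in(0,1)$, and $[K]=\{1,\ldots,K\}$.

### 2.1 Local and Global Best Arms

Arm $k$ of client $m$ has an infinite sequence of $\mathcal N(\mu_{k,m},1)$ rewards, of which each selection reveals the next. All rewards are independent. Put $\mu_k=\frac1M\sum_m\mu_{k,m}$. The *local best arms* $k_m^*=\arg\max_k\mu_{k,m}$ and the *global best arm* $k^*=\arg\max_k\mu_k$ are assumed unique.

The gaps of suboptimal arms are $\Delta_{k,m}=\mu_{k_m^*,m}-\mu_{k,m}$ and $\Delta_k=\mu_{k^*}-\mu_k$. For best arms, set $\Delta_{k_m^*,m}=\min_{k\ne k_m^*}\Delta_{k,m}$ and $\Delta_{k^*}=\min_{k\ne k^*}\Delta_k$.

### 2.2 Communication Model

A selection costs one unit, sending one number to the server costs $C$ units, and messages from the server are free. We write $T^{\rm sel}$ for the number of selections made by FedElim, $C^{\rm comm}$ for its communication cost, and $C^{\rm total}=T^{\rm sel}+C^{\rm comm}$.

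### 2.3 Objective

Following RKT, define

$$
T_{k,m}=1+\frac{102}{\Delta_{k,m}^2}\ln\frac{64\sqrt{8KM/\delta}}{\Delta_{k,m}^2},
\qquad
T_k=1+\frac{102}{M\Delta_k^2}\ln\frac{64\sqrt{8K/\delta}}{M\Delta_k^2},
$$

and $T=\sum_{k,m}\max\{T_{k,m},T_k\}$. Their Theorem 4 assumes that $C\ln T_k\le T_k$ for all $k$. It asserts that, on the event $\mathcal E$ defined in (4) below,

$$
T^{\rm sel}\le\sum_{k,m}\max\{T_{k,m},2T_k\}\le2T, \tag{1}
$$

$$
C^{\rm comm}\le CM\sum_k\lceil\log_2T_k\rceil, \tag{2}
$$

$$
C^{\rm total}\le3T. \tag{3}
$$

Our objective is to establish (1)–(3), together with correctness of the output, with probability at least $1-\delta$.

## 3 The FedElim Algorithm

### 3.1 Algorithm-Specific Notations

Let $\hat\mu_{k,m}(n)$ be the average of the first $n$ rewards of arm $k$ of client $m$, and let $\hat\mu_k(n)=\frac1M\sum_m\hat\mu_{k,m}(n)$. The confidence radii are

$$
\alpha_{\rm l}(n)=\sqrt{\frac{2\ln(8KMn^2/\delta)}{n}},\qquad
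\alpha_{\rm g}(n)=\sqrt{\frac{2\ln(8Kn^2/\delta)}{Mn}}.
$$

Client $m$ keeps an active set $\mathcal S_{{\rm l},m}$ and the server keeps an active set $\mathcal S_{\rm g}$. All these sets start as $[K]$.

### 3.2 Algorithm Description

Time step $n=1,2,\ldots$ has three parts.

*At each client:* Client $m$ selects every arm of $\mathcal S_{{\rm l},m}\cup\mathcal S_{\rm g}$ once. It then runs a *test*, which eliminates from $\mathcal S_{{\rm l},m}$ each arm whose estimate $\hat\mu_{k,m}(n)$ trails the largest estimate in that set by at least $2\alpha_{\rm l}(n)$.

*At the server:* If $n\in\{1,2,4,\ldots\}$, each client uploads $\hat\mu_{k,m}(n)$ for all $k\in\mathcal S_{\rm g}$. The server runs the same test on $\mathcal S_{\rm g}$, using $\hat\mu_k(n)$ and $\alpha_{\rm g}(n)$.

*Declaration:* If an active set has one arm left, its owner declares that arm best and empties the set. The algorithm stops when all the sets are empty.

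An arm *survives* a test if it is still in the tested set at the end of that time step.

## 4 Performance Analysis of FedElim

This section states the results. Complete proofs are in the supplementary material.

### 4.1 Performance on the Confidence Event

The event used by RKT is

$$
\mathcal E=\big\{|\hat\mu_{k,m}(n)-\mu_{k,m}|\le\alpha_{\rm l}(n)\text{ and }|\hat\mu_k(n)-\mu_k|\le\alpha_{\rm g}(n)\text{ for all }k,m,n\big\}. \tag{4}
$$

**Theorem 1.** *For every instance, $C\ge0$ and $\delta\in(0,1)$, we have $P(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, FedElim stops with the correct output, (1) holds, and*

$$
C^{\rm comm}\le CM\sum_k\big(1+\lceil\log_2T_k\rceil\big). \tag{5}
$$

The proof shows that an arm surviving a test at time $n$ satisfies $n<T_{k,m}-1$ at a client and $n<T_k-1$ at the server. The rest is counting.

**Remark 1.** Adding (1) and (5) gives (3) on all of $\mathcal E$ whenever $C(1+\lceil\log_2T_k\rceil)\le T_k$ for all $k$. For a fixed instance and a fixed $C$, this holds once $\delta$ is small enough. Thus Theorem 1 already gives the factors $2$ and $3$ in the small-$\delta$ regime that RKT emphasise.

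### 4.2 Performance with Uplink Cost

The next result gives (2) and (3) with their original constants.

**Theorem 2.** *Suppose that $T_k>1$ for all $k$. There is an event $\mathcal E'\subseteq\mathcal E$ with $P(\mathcal E')\ge1-\delta$ on which the output is correct, (1) and (2) hold, and moreover*

$$
T^{\rm sel}\le T.
$$

*If also $C\ln T_k\le T_k$ and $1+C\le3T_k$ for all $k$, then (3) holds on $\mathcal E'$.*

On $\mathcal E$, two estimates may err by a full radius in opposite directions. This is unlikely, and one Gaussian tail bound per arm shows that the server disposes of arm $k$ before time $T_k$.

**Remark 2.** The side conditions $T_k>1$ and $1+C\le3T_k$ leave room for the first time step, in which every client selects and uploads every arm. Under the hypothesis $C\ln T_k\le T_k$ of RKT, both are automatic when $T_k\ge\sqrt e\approx1.65$.

## 5 Numerical Examples

Take $K=M=2$ and $\delta=0.01$. For $\Delta>0$, consider the instance

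$$
[\mu_{k,m}]=\begin{bmatrix}4\Delta&0\\0&2\Delta\end{bmatrix}. \tag{6}
$$

**Theorem 3.** *In each of the following cases, the instance (6) satisfies $C\ln T_k\le T_k$ for all $k$.*

1. *If $\Delta=1$ and $C=60$, then $T_k>365$, and both (2) and (3) fail on a subset of $\mathcal E$ of positive probability.*
2. *If $\Delta^2=1280$ and $C=3$, then $T_k=1$, and (2) fails on every run.*
3. *If $\Delta^2<1280$ is close enough to $1280$ and $C=3$, then $T_k>1$, and (3) fails on every run.*

**Remark 3.** The discrepancy comes from two steps in the supplementary material of RKT. The $t+1$ times $1,2,\ldots,2^t$ are counted as $t$ rounds. Also, the last step needs $C\lceil\log_2T_k\rceil\le T_k$, which is stronger than the stated hypothesis.

## 6 Summary and Future Work

The cost guarantee of FedElim follows from a tangent line to the logarithm and the Gaussian tail bound. The budget $T$, introduced for communication at every step, already covers the selections made under the doubling schedule with probability at least $1-\delta$. We have kept the constant $102$ of RKT throughout, and it would be of interest to know how far it can be lowered.

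---

## Supplementary Material

### Proof of Theorem 1

We treat the clients and the server together. Set

$$
(w,B)=\big(1,\sqrt{8KM/\delta}\big)\ \text{ at a client},\qquad
(w,B)=\big(M,\sqrt{8K/\delta}\big)\ \text{ at the server}.
$$

In both cases $B>4$, the estimates at time $n$ have variance $1/(wn)$, and the radius satisfies $\alpha(n)^2=4\ln(Bn)/(wn)$. For an arm with gap $\Delta$, put

$$
x=\frac{64}{w\Delta^2},\qquad \theta=1+\frac{51}{32}\,x\ln(Bx).
$$

Then $\theta$ equals $T_{k,m}$ at a client and $T_k$ at the server.

**Lemma 1.** *For every $s>0$,*

$$
x\ln(Bs)<\frac{32(\theta-1)+19s}{51}.
$$

*Proof.* Since $\ln u\le u/e$,

$$
x\ln(Bs)=x\ln(Bx)+x\ln(s/x)\le\tfrac{32}{51}(\theta-1)+s/e.
$$

Finally, $1/e<19/51$. ∎

At $s=1/2$ the left side is positive, so we always have $\theta>1-19/64>1/2$.

**Lemma 2.** *On $\mathcal E$, no test eliminates the best arm, and any arm surviving a test at time $n$ satisfies $n<\theta-1$.*

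*Proof.* On $\mathcal E$, the estimated difference of two means is within $2\alpha(n)$ of the true difference. Hence the best arm trails any other arm by less than $2\alpha(n)$ and is not eliminated.

A suboptimal arm trails the best arm by at least $\Delta-2\alpha(n)$, so it survives only if $\Delta<4\alpha(n)$. The same holds for the best arm, which has the smallest gap and survives only if another arm does. Squaring and applying Lemma 1 with $s=n$ gives

$$
n<x\ln(Bn)<\frac{32(\theta-1)+19n}{51},
$$

and therefore $n<\theta-1$. ∎

*Proof of Theorem 1.* We use the standard tail bound

$$
P(Z>t)\le\tfrac12e^{-t^2/(2v)}\qquad\text{for }Z\sim\mathcal N(0,v),\ t\ge0. \tag{7}
$$

It follows by integrating $f(t+y)\le e^{-t^2/(2v)}f(y)$ over $y\ge0$, where $f$ is the density of $Z$. By (7), each constraint in (4) fails with probability at most $(Bn)^{-2}$. Thus

$$
P(\mathcal E^c)\le\Big(KM\cdot\frac{\delta}{8KM}+K\cdot\frac{\delta}{8K}\Big)\sum_{n\ge1}\frac1{n^2}=\frac{\pi^2\delta}{24}<\frac\delta2.
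$$

On $\mathcal E$, Lemma 2 shows that FedElim stops with the correct output. Let $\sigma_{k,m}$ and $\tau_k$ be the time steps in which arm $k$ leaves $\mathcal S_{{\rm l},m}$ and $\mathcal S_{\rm g}$ respectively, by elimination or declaration. From the description of the algorithm,

$$
T^{\rm sel}=\sum_{k,m}\max\{\sigma_{k,m},\tau_k\},\qquad
C^{\rm comm}=\sum_{k,m}C\,(1+\log_2\tau_k). \tag{8}
$$

An arm that leaves after time $1$ survived the preceding test, held at time $\sigma_{k,m}-1$ at the client or $\tau_k/2$ at the server. Lemma 2 and the bound $T_k>1/2$ therefore give

$$
\sigma_{k,m}\le\max\{1,T_{k,m}\},\qquad 1\le\tau_k<2T_k. \tag{9}
$$

In particular, the integer $\log_2\tau_k$ is at most $\lceil\log_2T_k\rceil$. Substituting into (8) proves (1) and (5). ∎

### Proof of Theorem 2

We apply Lemma 1 once more, at the server, with a different value of $s$.

**Lemma 3.** *If $k\ne k^*$ and $N$ is a positive integer with $T_k\le2N+\frac34$, then*

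$$
P\big(\hat\mu_{k^*}(N)-\hat\mu_k(N)<2\alpha_{\rm g}(N)\big)\le\frac{\delta}{2K}.
$$

*Proof.* Put $\alpha=\alpha_{\rm g}(N)$, $\beta=\sqrt{4\ln(K/\delta)/(MN)}$ and $s=(N^2/8)^{1/4}$. Since $19^4<8\cdot128^2$, we have $19s<\sqrt{128N}\le4N+8$. Lemma 1 now gives

$$
x\ln(Bs)<\frac{(64N-8)+(4N+8)}{51}=\frac{4N}{3}.
$$

Using $x=64/(M\Delta_k^2)$ and $(Bs)^4=(BN)^2K/\delta$, and then the Cauchy–Schwarz inequality, we obtain

$$
\Delta_k^2>\frac{48\ln(Bs)}{MN}=3(\alpha^2+\alpha^2+\beta^2)\ge(2\alpha+\beta)^2.
$$

So $\hat\mu_{k^*}(N)-\hat\mu_k(N)$ is Gaussian with mean $\Delta_k>2\alpha+\beta$ and variance $2/(MN)$. By (7), it falls below $2\alpha$ with probability at most $\frac12e^{-MN\beta^2/4}=\delta/(2K)$. ∎

*Proof of Theorem 2.* Let $r_k$ be the least positive integer with $T_k\le2^{r_k}+\frac34$, and let $N_k=2^{r_k-1}$ be the time of the $r_k$-th communication round. Since $T_k>1$,

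$$
r_k\le\lceil\log_2T_k\rceil,\qquad N_k<T_k. \tag{10}
$$

Define

$$
\mathcal E'=\mathcal E\cap\bigcap_{k\ne k^*}\big\{\hat\mu_{k^*}(N_k)-\hat\mu_k(N_k)\ge2\alpha_{\rm g}(N_k)\big\}.
$$

Theorem 1 and Lemma 3 give $P(\mathcal E')\ge1-\delta$. Correctness and (1) are inherited from $\mathcal E$.

On $\mathcal E'$, arm $k^*$ is never eliminated, so $\tau_k\le N_k$ for all $k\ne k^*$. Since $x\ln(Bx)$ is increasing wherever it is positive, $T_k\le T_{k^*}$ for all $k$. Hence $\tau_{k^*}=\max_{k\ne k^*}\tau_k\le N_{k^*}$ as well.

By (8)–(10), the pair $(k,m)$ thus accounts for at most $U:=\max\{T_{k,m},T_k\}$ selections and at most $r_k$ uploads. Summing over pairs proves $T^{\rm sel}\le T$ and (2).

For (3), we check that each pair costs at most $3U$.

*Case $T_k\ge\sqrt e$.* Here $r_k\le2\ln T_k$. This is immediate if $r_k=1$. Otherwise, minimality of $r_k$ gives

$$
T_k>2^{r_k-1}+\tfrac34>e^{r_k/2}.
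$$

The last inequality reads $2.75>e$ for $r_k=2$ and $4.75>e^{3/2}$ for $r_k=3$. For $r_k\ge4$ it follows from $8>e^2$ and $2>\sqrt e$. The pair therefore costs at most $U+2C\ln T_k\le3U$.

*Case $T_k<\sqrt e$.* Here $r_k=\tau_k=1$ and $C\le3T_k-1<4$. The pair costs $\sigma_{k,m}+C$. This is at most $3T_k$ if $\sigma_{k,m}=1$, and at most $3\sigma_{k,m}\le3U$ if $\sigma_{k,m}\ge2$. ∎

**Remark 4.** For independent $1$-sub-Gaussian rewards, (7) holds without the factor $\frac12$, so $P(\mathcal E^c)<5\delta/6$. In Lemma 3, assume $T_k\le2N$, take $s=\sqrt N$ and $\beta^2=8\ln B/(MN)$, and use $19\sqrt N\le4N+32$. The same computation gives the bound $\delta/(8K)$. With $r_k=\lceil\log_2T_k\rceil$, the conclusions of Theorem 2 follow as before. For (3) we then assume $T_k\ge5$, which ensures $r_k\le2\ln T_k$.

### Proof of Theorem 3

In (6), the global gap is $\Delta$ and the local gaps are $4\Delta$ and $2\Delta$. Hence

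$$
T_1=T_2=1+\frac{51}{\Delta^2}\ln\frac{1280}{\Delta^2}.
$$

Each $T_{k,m}$ has the same form, with $(51,1280)$ replaced by $(102/16,\,160\sqrt2)$ or $(102/4,\,640\sqrt2)$. For $\Delta^2\le1280$ we therefore have $T_{k,m}\le T_k$, and so $T=4T_1$.

*Parts 2 and 3.* With $C=3$, the first time step has communication cost $12$ and total cost $16$. At $\Delta^2=1280$ we have $T_1=1$, so the right side of (2) is zero. As $\Delta^2$ increases to $1280$, $T_1$ decreases to $1$ and $3T$ tends to $12<16$. The hypothesis $3\ln T_1\le T_1$ holds at and near $T_1=1$.

*Part 1.* Here $365.8<T_1<365.9$ and $60\ln T_1<355$. The right side of (2) is $2160$, and $3T<4391$.

Let $\mathcal A$ be the event that, for both clients and all $n\le256$,

$$
\hat\mu_{1,m}(n)-\mu_{1,m}\in(-0.26,-0.24),\qquad
\hat\mu_{2,m}(n)-\mu_{2,m}\in(0.24,0.26).
$$

For these $n$, we have $\alpha_{\rm l}(n)>\alpha_{\rm g}(n)\ge\alpha_{\rm g}(256)>0.268$. On $\mathcal A$, the constraints in (4) with $n\le256$ therefore hold, and

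$$
0<\hat\mu_1(n)-\hat\mu_2(n)<0.52<2\alpha_{\rm g}(n).
$$

Both arms thus stay in $\mathcal S_{\rm g}$ until at least time $512$. By (8), $C^{\rm comm}\ge2400$ and $C^{\rm total}\ge2048+2400=4448$, which violates (2) and (3).

It remains to show that $P(\mathcal A\cap\mathcal E)>0$. Let $\mathcal E_+\supseteq\mathcal E$ be the event that the constraints in (4) with $n\ge257$ hold, so that $\mathcal A\cap\mathcal E_+\subseteq\mathcal E$. The event $\mathcal E_+$ is determined by the four reward sums at time $257$ and the later rewards. Conditionally on these, the first $256$ rewards of the four sequences have a joint Gaussian density that is positive everywhere. Since $\mathcal A$ is a nonempty open set of such rewards, its conditional probability is positive. As $P(\mathcal E_+)\ge P(\mathcal E)>0$, we conclude that $P(\mathcal A\cap\mathcal E_+)>0$. ∎
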